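\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}

\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\hr}{\mathcal H}
\newcommand{\bfS}{\mathbf S}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbX}{\mathbb X}
\newcommand{\bbE}{\mathbb E}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\CAV}{C^{AV}_{m,\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Uncomputability of the One-Way State Merging Cost\\ for Arbitrarily Varying Quantum Sources}
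\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the asymptotic entanglement cost of one-way LOCC state merging for arbitrarily varying quantum sources (AVQS) is uncomputable. For no $q>0$ can an algorithm, given a finite AVQS of unrestricted dimension, distinguish sources which yield at least $q$ ebits per letter from sources which consume at least $q$ ebits per letter. This holds already for sets of mutually orthogonal pure states with amplitudes $0,\pm1$ up to normalization, where merging amounts to local state discrimination. Thus this cost, whose determination was left open by Boche and Jan{\ss}en, has no general formula that can be evaluated algorithmically, in contrast to the cost of compound sources.
\end{abstract}

\section{Introduction}
In quantum state merging, a party $A$ transfers her share of a bipartite source to a party $B$ by local operations, classical messages and pure entanglement. For an i.i.d. source the net entanglement cost is the conditional entropy \cite{how07}. For a compound source, whose state is only known to lie in a set $\cX$, it is the supremum of the conditional entropy over $\cX$ \cite{bbj13,bj14}. The conditional entropy also remains optimal for almost i.i.d. sources \cite{datta26}.

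An arbitrarily varying quantum source (AVQS) lets an adversary choose a new state from $\cX$ for every letter. Ahlswede's robustification and elimination techniques \cite{ahlswede78,ahlswede86} produce protocols for this model from protocols for the compound source $\conv(\cX)$. Boche and Jan{\ss}en \cite{bj14} proved that this method is optimal for one-way entanglement distillation. They showed by example that it is not optimal for state merging, and left the merging cost $\CAV(\cX)$ of an AVQS undetermined. In their example, $A$ saves entanglement by a measurement which reveals the adversary's choice without disturbing the source. Such measurements are also the obstacle in the compression of ensembles with side information, where matching bounds have been obtained for generic or irreducible ensembles \cite{adhw06,kw18,kw21}.

In this work we show that no algorithm computes $\CAV(\cX)$, even up to a fixed additive error, and that no algorithm decides whether entanglement is gained or consumed. In particular, no single-letter or finite-letter entropic formula with computably bounded auxiliary systems holds for all AVQS. The sources we use consist of finitely many orthogonal pure states. Such a source is merged precisely when $B$ identifies the emitted sequence, so the result also applies to the asymptotic entanglement cost of worst-case state discrimination by one-way LOCC (see \cite{ym19} for the relation between the two tasks).

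Uncomputable capacities are known for channels with memory \cite{ep18}, and were recently obtained for the quantum capacity of memoryless channels \cite{xiao26} and for Gaussian networks \cite{wydaeghe27}. The work of Xiao \cite{xiao26} is closest to ours, and we share its outline. The letters of a block serve as the points of a finite permutation action, a matching of bits is recovered from the second derivatives of a nearly bilinear entropy function, and undecidability comes from the subgroup tests of \cite{bclv24,bcv24}, which build on \cite{jnvwy20}. Lemma \ref{lem:matching} below is a noiseless variant of the recovery step in \cite{xiao26}.

The mechanism which rewards a matching has to be different here. Xiao uses an entropy difference of two channels with noncommuting outputs, and notes that for commuting outputs the telescoping identity of Csisz\'ar and K\"orner \cite{ck78} gives a single-letter formula. In AVQS merging, the role of one output is played by the adversary's choice, which is classical. In our construction both outputs are classical. We show that the requirement not to disturb the source suffices to defeat single-letterization: it makes a certain pairing of bits from different letters optimal to leading order. The adversary's freedom is then used to test the graph formed by these pairs.

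The dimension is part of the input in our result, and we do not exhibit one fixed source with a noncomputable cost. The result does not exclude a regularized formula, and it does not address two-way protocols or ensembles with a known prior.

\section{Notation and conventions}
Hilbert spaces are finite dimensional, and logarithms have base two. We write $[n]=\{1,\dots,n\}$ and $\psi=\ket{\psi}\bra{\psi}$. The Schmidt rank is $\sr(\cdot)$, and the fidelity is $F(a,b)=\|\sqrt a\sqrt b\|_1^2$. The von Neumann entropy, Shannon entropy and relative entropy are $S$, $H$ and $D(\cdot\|\cdot)$.

For a random string $Y\in\bbF_2^j$ and a random variable $G$, the \emph{deficiency} is
\[
\Delta(Y|G):=j-H(Y|G).
\]
It is nonnegative and equals $I(Y;G)$ if $Y$ is uniform. It obeys the chain rule $\Delta(Y,Y'|G)=\Delta(Y|G)+\Delta(Y'|G,Y)$. Conditioning on $j'$ further bits increases it by an amount between $0$ and $j'$.

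We often reveal a random selection of bits. The selection is then independent of all other variables and is included in the conditioning, and $\Delta$ is averaged over it. A \emph{sample of density} $r$ contains each index independently with probability $r$. For such a sample $\cJ$, the polynomial $r\mapsto\Delta(Y_\cJ|G)$ has first and second derivatives
\begin{align}\label{eq:deriv}
\sum_\alpha\Delta(Y_\alpha|G,Y_{\cJ\setminus\{\alpha\}})
\qquad\text{and}\qquad
\sum_{\alpha\ne\alpha'}I(Y_\alpha;Y_{\alpha'}|G,Y_{\cJ\setminus\{\alpha,\alpha'\}}).
\end{align}
These identities, familiar from coding theory \cite{mmu08,montanari08}, follow by differentiating with respect to each inclusion probability. In particular the polynomial is convex, and
\begin{align}\label{eq:sample}
r\sum_\alpha\Delta(Y_\alpha|G)\le\Delta(Y_\cJ|G)\le r\,\Delta(Y|G).
\end{align}

\section{Basic definitions}
Let $\cX=\{\rho_s\}_{s\in\bfS}$ be a set of states on $\hr_A\otimes\hr_B$. The AVQS $\cX$ emits, at blocklength $l$, any of the states $\rho_{s^l}=\rho_{s_1}\otimes\dots\otimes\rho_{s_l}$.

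As in \cite{bj14}, an \emph{$(l,k_l,D_l)$ merging} is a channel $\cM_l=\sum_{j=1}^{D_l}\mathcal T_j\otimes\mathcal R_j$. Here $\{\mathcal T_j\}$ is an instrument from $\cK_{A,0}\otimes\hr_A^{\otimes l}$ to $\cK_{A,1}$, and each $\mathcal R_j$ is a channel from $\cK_{B,0}\otimes\hr_B^{\otimes l}$ to $\cK_{B,1}\otimes(\hr_{B'}\otimes\hr_B)^{\otimes l}$, with $\hr_{B'}\simeq\hr_A$. The spaces $\cK_{A,i}\otimes\cK_{B,i}$ carry maximally entangled states $\phi_i$ of full Schmidt rank, and $k_l=\sr(\phi_0)/\sr(\phi_1)$. The merging fidelity is
\[
F_m(\rho,\cM_l)=F\big((\cM_l\otimes\mathrm{id})(\phi_0\otimes\psi),\,\phi_1\otimes\psi'\big),
\]
where $\psi$ purifies $\rho$, and $\psi'$ is $\psi$ with $A$ replaced by $B'$.

\begin{definition}
The \emph{one-way merging cost} $\CAV(\cX)$ is the infimum of $\limsup_l\frac1l\log k_l$ over all sequences of $(l,k_l,D_l)$ mergings with $\log D_l=O(l)$ and $\inf_{s^l}F_m(\rho_{s^l},\cM_l)\to1$.
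\end{definition}

A bounded number of letters can be teleported at no cost in rate. Hence the source $\cX^{\otimes j}:=\{\rho_{s^j}\}_{s^j\in\bfS^j}$ satisfies
\begin{align}\label{eq:power}
\CAV(\cX^{\otimes j})=j\,\CAV(\cX).
\end{align}

\begin{definition}
A \emph{sign source} is a finite set of mutually orthogonal pure states, each proportional to a vector with entries in $\{0,1,-1\}$ in the standard product basis. It is specified by the two local dimensions and the list of these vectors.
\end{definition}

Tensor powers of sign sources are sign sources.

\begin{definition}
A \emph{subgroup test} consists of a finite set $\Gamma$ of generators, a finite set $\cW$ of words in the free group on $\Gamma$, and a family of allowed subsets of $\cW$. An \emph{action} is a family $(\pi_a)_{a\in\Gamma}$ of permutations of a set $[n]$. A point $i\in[n]$ is \emph{rejected} if the set of words in $\cW$ which fix $i$ is not allowed. An action is \emph{perfect} if no point is rejected and no $\pi_a$ has a fixed point.
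\end{definition}

\section{Quantum State Merging for AVQS}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $q$ be a positive integer. There is no algorithm which halts on every sign source $\cX$ with $\CAV(\cX)\ge q$ and on no sign source with $\CAV(\cX)\le-q$. In particular, it is undecidable whether a sign source has $\CAV(\cX)\le0$, and no algorithm approximates $\CAV$ on all sign sources within a fixed additive error.
\end{theorem}

The compound cost $\max_{\rho\in\conv(\cX)}S(A|B)_\rho$ is computable for sign sources. Hence the amount of entanglement which robustification wastes is uncomputable as well.

The proof combines a known undecidability result with a reduction from subgroup tests to merging.

\begin{lemma}[{\cite[Theorems 7.3 and 7.4]{bclv24}, \cite{bcv24}}]\label{lem:tests}
From a Turing machine one can compute a subgroup test with the following properties. If the machine halts, the test has a perfect action. Otherwise there is $\gamma_0>0$ such that, in every action, at least a fraction $\gamma_0$ of the points is rejected.
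\end{lemma}

In \cite{bclv24} a test is a distribution over finitely many challenges. We reject a point if it fails some challenge of positive weight. The absence of fixed points is arranged as follows. Add a generator $a_0$, and substitute $a_0a$ for each old generator $a$ in all words. Every action for the new test induces one for the old test with the same rejected points. Conversely, an old action $\pi$ without rejected points gives the perfect action $\pi'_a(i,u)=(\pi_a(i),u+1)$, $\pi'_{a_0}(i,u)=(i,u+1)$ on $[n]\times\bbF_2$.

\begin{proposition}\label{prop:reduction}
From a subgroup test and a number $\epsilon=2^{-j}$ below a computable threshold, one can compute a sign source $\cX_\epsilon$ and a number $\eta\in(0,\epsilon]$ with integer reciprocal such that the following hold.
\begin{enumerate}
\item If the test has a perfect action, then $\CAV(\cX_\epsilon)\le-\eta^3$.
\item If, for some $\gamma_0>0$, every action has at least a fraction $\gamma_0$ of rejected points, then $\CAV(\cX_\epsilon)\ge\eta^3$ for all sufficiently small $\epsilon$.
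\end{enumerate}
\end{proposition}

We construct $\cX_\epsilon$ in Section \ref{sec:source}, and prove the two assertions in Sections \ref{sec:ach} and \ref{sec:conv}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that such an algorithm exists. Given a Turing machine, form the test of Lemma \ref{lem:tests}, and run the algorithm in parallel on the sources $\cX_\epsilon^{\otimes q/\eta^3}$ for all admissible $\epsilon$. By Proposition \ref{prop:reduction} and (\ref{eq:power}), one of these runs stops if and only if the machine does not halt. The set of non-halting machines would thus be recursively enumerable, which is false. A decision procedure for $\CAV\le0$, or an approximation with error less than $q$, would give an algorithm of the excluded kind.
\end{proof}

\section{Sources Associated with a Subgroup Test}\label{sec:source}
Fix a subgroup test. From now on, constants in $O(\cdot)$ depend on the test only, unless stated otherwise. We may assume $\Gamma\subset\cW$, by adding words on which the verdict does not depend.

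\subsection{Matchings and patterns}
An action defines a directed graph with edges $i\to\pi_a(i)$ labelled $a$. The \emph{trace} of a point is the rooted subgraph traversed when the words of $\cW$ are evaluated at that point. Let $\mathfrak F$ be the list of isomorphism types of traces of rejected points. A trace is connected, has at least one edge, and has boundedly many vertices. It also extends to an action on its own vertex set, so $\mathfrak F$ is finite and computable. A point is rejected if and only if some $\cG\in\mathfrak F$ embeds with its root at that point. Embeddings are injective on vertices and preserve labels and directions.

Let $\Sigma$ be the disjoint union of $\Gamma$ and the edge sets of all $\cG\in\mathfrak F$, and let $m:=|\Sigma|$. We call a letter position a \emph{site}. For each $a\in\Sigma$, a site has a \emph{forward slot} $a^+$ and a \emph{backward slot} $a^-$. Each slot $\alpha$ carries three bits $X_\alpha,W_\alpha,R_\alpha$. The content of a site is thus a vector $x\in\bbX:=\bbF_2^{6m}$. Within a site we abbreviate $W_a:=W_{a^+}$ and $R_a:=R_{a^-}$.

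We list the following families of linear forms on $\bbX$, each with a size bound.
\begin{enumerate}
\item[(T1)] For $a\ne b$ in $\Sigma$: the family $\{W_a,\,R_b,\,W_a+R_b\}$, with bound $2$.
\item[(T2)] For $a\in\Sigma$: the family $\{W_a+R_a\}$, with bound $1$.
\item[(T3)] For each edge $e\in\Sigma\setminus\Gamma$, with label $a$: the family $\{W_e+W_a,\,R_e,\,R_a\}$, with bound $3$.
\item[(T4)] For $\cG\in\mathfrak F$: the family of forms $\chi_u=\sum_{e\text{ leaves }u}W_e+\sum_{e\text{ enters }u}R_e$, one for each vertex $u$ of $\cG$. The bound is the number of vertices of $\cG$.
\end{enumerate}
Denote these families by $\Lambda_2,\dots,\Lambda_\Theta$ and their bounds by $\ell_2,\dots,\ell_\Theta$. Put $\ell_1:=2$ and $\ell:=\max_\theta\ell_\theta$.

A \emph{matching} $\cP$ on a set of sites is a set of disjoint pairs $(\alpha,\beta)$, with $\alpha$ a forward slot and $\beta$ a backward slot. A \emph{$\theta$-pattern} of $\cP$ is a nonempty set of at most $\ell_\theta$ sites, with one form from $\Lambda_\theta$ chosen at each of them, such that the sum of the chosen forms is a sum of forms $W_\alpha+R_\beta$ with $(\alpha,\beta)\in\cP$.

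For an action $\pi$, put $\pi_e:=\pi_a$ whenever the edge $e$ has label $a$. Let $\cP_\pi$ match slot $a^+$ of site $i$ with slot $a^-$ of site $\pi_a(i)$, for all $i$ and all $a\in\Sigma$.

\begin{lemma}\label{lem:patterns}
\begin{enumerate}
\item If $\pi$ is perfect, then $\cP_\pi$ has no patterns.
\item Let $\cP$ be a matching on $l$ sites which leaves $n_1$ forward slots unmatched. Suppose that a set $\mathcal Z$ of $n_2$ sites meets all patterns of $\cP$. Then some action on $[l]$ has $O(n_1+n_2)$ rejected points.
\end{enumerate}
\end{lemma}

\begin{proof}
1) In a pattern of $\cP_\pi$, the bit $W_a$ occurs at site $i$ if and only if $R_a$ occurs at site $\pi_a(i)$. This is impossible in (T1). In (T2) it would give a fixed point. In (T3) it would require both forms $R_e$ and $R_a$ at one site.

In (T4), suppose that site $i$ carries $\chi_u$. If $e$ leads from $u$ to $u'$, then $\pi_e(i)$ carries $\chi_{u'}$, and the analogous statement holds for edges entering $u$. By connectedness, every vertex of $\cG$ occurs. By the size bound, it occurs exactly once. So $\cG$ embeds, contrary to perfectness.

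2) Call a site $i$ good if all its forward slots are matched, and neither $i$ nor the site of any of their partners lies in $\mathcal Z$. At most $n_1+(m+1)n_2$ sites are not good. By (T1) and (T2), slot $a^+$ of a good site $i$ is matched with slot $a^-$ of another site, which we call $\pi_a(i)$. By (T3), $\pi_e(i)=\pi_a(i)$ if $e$ has label $a$.

The maps $\pi_a$, $a\in\Gamma$, are injective on the good sites. Extend them to permutations of $[l]$. An embedding of some $\cG\in\mathfrak F$ into the good sites would give a pattern of type (T4) which avoids $\mathcal Z$. So every rejected point lies within distance $\ell$ of a site which is not good, in a graph of degree at most $2|\Gamma|$.
\end{proof}

\subsection{Observations}
Put $K_1:=\max\{2m,|\Lambda_2|,\dots,|\Lambda_\Theta|\}$ and $K:=12m(2mK_1)^{2\ell}$. For $\epsilon=2^{-j}\le1/(4K_1)$ define
\begin{align}\label{eq:scales}
\epsilon_\Theta:=\epsilon,\qquad \epsilon_{\theta-1}:=\epsilon_\theta^{\ell_\theta+1}\quad(1\le\theta\le\Theta),\qquad \epsilon_{-1}:=0.
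\end{align}
We abbreviate $\lambda:=\epsilon_1$ and $\eta:=\epsilon_0=\lambda^3$. Let $V$ denote the collection of the bits $X_\alpha,R_\alpha$ of all forward slots. We use the following random observations of a site. Each also reveals which linear forms have been read.
\begin{itemize}
\item $\sC$: independently for each slot, reveal $(X,R)$ with probability $\eta$, reveal $(X+W,R)$ with probability $\eta$, and otherwise reveal nothing.
\item $\sB_0$: independently for each slot, reveal $(X,W,R)$ with probability $\eta$.
\item $\sB_1$: reveal $V$ and, independently for each forward slot, its bit $W$ with probability $\lambda$.
\item $\sB_\theta$, $\theta\ge2$: reveal $V$ and at most one form from $\Lambda_\theta$, each form with probability $\epsilon_\theta$.
\end{itemize}
All probabilities are dyadic. We can therefore write the output of $\sB_\theta$ as $(f,b_{\theta,f}(x))$, with $f$ uniform on a common space $\bbF_2^\nu$ and with linear maps $b_{\theta,f}:\bbX\to\bbX$. Its entropy for uniform $x$ is denoted $H(\sB_\theta)$. The results of independent observations of $l$ sites are denoted $\sC^l$ and $\sB_\theta^l$.

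The construction rests on the following computation.

\begin{example}\label{ex:link}
For two slots $\alpha,\beta$ with uniform bits, consider the three \emph{checks}
\begin{align}\label{eq:checks}
X_\alpha+X_\beta,\qquad W_\alpha+R_\beta,\qquad W_\beta+R_\alpha.
\end{align}
Every nonzero combination of them involves both slots, so observing one slot gives no information about them. If $\sC$ reveals a pair in both slots, exactly one nonzero combination is determined, in each of the four possible cases. If $\sB_0$ reveals both slots, all three checks are determined. The checks thus share $4\eta^2$ bits of information with $\sC$, but only $3\eta^2$ bits with $\sB_0$.

Moreover, $R_\alpha$ can be flipped without changing the checks, any other bit $R$, or the pair which $\sC$ reveals in slot $\beta$. Indeed, flip $R_\alpha$ and $W_\beta$, and if that pair is $(X_\beta+W_\beta,R_\beta)$, flip $X_\alpha$ and $X_\beta$ as well.
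\end{example}

\subsection{The states}
The index set is $\bfS=\bfS_0\cup\dots\cup\bfS_\Theta$. The set $\bfS_\theta$ consists of the tuples
\[
s=(\theta,\varphi,y,g,v,h,z),\qquad \varphi\in[1/\eta]^{2m},\quad y,g\in\bbF_2^{2m},\quad v\in\bbX,\quad h\in\bbF_2^\nu,\quad z\in[Z_\theta],
\]
with integers $Z_\theta$ to be fixed below. We call $\theta$ the \emph{mode}. The entries of $\varphi,y,g$ are indexed by the slots of a site. A slot $\alpha$ is \emph{open} if $\varphi_\alpha\le2$, and \emph{closed} otherwise. Let $\bbX_s\subset\bbX$ be the affine space defined by
\[
(X_\alpha,R_\alpha)=(y_\alpha,g_\alpha)\ \text{ if }\varphi_\alpha=1,\qquad
(X_\alpha+W_\alpha,R_\alpha)=(y_\alpha,g_\alpha)\ \text{ if }\varphi_\alpha=2.
\]
For uniform $s\in\bfS_\theta$, this space is distributed as the set of contents compatible with the output of $\sC$.

Let $[s]$ be the tuple $s$ with the bits $g_\alpha$ of the closed slots deleted. For a power of two $d$ with $d^2\ge|\bfS|$, assign to the different values of $[s]$ different vectors $\Omega_{[s]}$ from the real Bell basis of $\mathbb C^d\otimes\mathbb C^d$, that is, tensor products of two-qubit Bell states. The source $\cX_\epsilon$ consists of the states
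\begin{align}\label{eq:states}
\ket{\psi_s}\ \propto\ \sum_{x\in\bbX_s}\sum_{f\in\bbF_2^\nu}(-1)^{g\cdot R(x)+h\cdot f}\,
\ket{x}_{A_1}\ket{\theta,f,b_{\theta,f}(x)}_{B_1}\ket{x+v}_{B_2}\otimes\ket{\Omega_{[s]}}_{A_2B_3},
\end{align}
where $R(x)\in\bbF_2^{2m}$ is the vector of the bits $R$ of $x$. Party $A$ holds $A_1A_2$, and party $B$ holds $B_1B_2B_3$.

If $[s]\ne[s']$, the Bell vectors are orthogonal. If $[s]=[s']$ and $s\ne s'$, the inner product is proportional to $\sum_{x\in\bbX_s}(-1)^{(g+g')\cdot R(x)}=0$. So $\cX_\epsilon$ is a sign source. Since $B_2$ holds a shifted copy of $x$, the $A$-marginal of $\psi_s$ is the uniform mixture of the $\ket x\bra x$, $x\in\bbX_s$, tensored with the maximally mixed state on $A_2$.

Finally put
\[
\kappa_\theta:=\log|\bfS_\theta|-H(\sB_\theta)-6m-\log d.
\]
We choose $d$ and the $Z_\theta$ such that, for all $\theta$,
\begin{align}\label{eq:offsets}
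m\eta^2-(8m+2)\eta^3\ \le\ \kappa_\theta+K\epsilon_{\theta-1}\ \le\ m\eta^2-(8m+1)\eta^3.
\end{align}
Here $\kappa_\theta$ equals $\log(Z_\theta/d)$ plus a rational number which does not depend on $Z_\theta$ or $d$. For large $d$, (\ref{eq:offsets}) can therefore be met with each $Z_\theta$ bounded by a multiple of $d$, and then $|\bfS|\le d^2$. A finite search finds such values.

\section{Merging Protocols from Perfect Actions}\label{sec:ach}
In this section we prove the first assertion of Proposition \ref{prop:reduction}. Party $A$ measures the checks (\ref{eq:checks}) along the matching $\cP_\pi$, and the remaining source is merged by robustification. We need two known results.

\begin{lemma}[{\cite{bbj13}; \cite[Theorem 5 and its proof]{bj14}}]\label{lem:compound}
Let $\mathcal Y$ be a set of bipartite states and $\delta>0$. There is $c>0$ such that, for all large $t$, some $(t,k_t,D_t)$ merging has $\log k_t\le t(\sup_{\rho\in\mathcal Y}S(A|B)_\rho+\delta)$ and fidelity at least $1-2^{-ct}$ on $\rho^{\otimes t}$ for all $\rho\in\mathcal Y$. Moreover, $\frac1t\log D_t$ is bounded.
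\end{lemma}

\begin{lemma}[Robustification {\cite{ahlswede86}; \cite[Lemma 7]{bj14}}]\label{lem:rob}
Let $\bfS$ be finite. If $\mathsf f:\bfS^l\to[0,1]$ has mean at least $1-\gamma$ under $p^{\otimes l}$ for every distribution $p$ on $\bfS$, then for every $s^l$ the average of $\mathsf f$ over all permutations of $s^l$ is at least $1-(l+1)^{|\bfS|}\gamma$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:reduction}, assertion 1]
Let $\pi$ be a perfect action on $[n]$. We call the $mn$ pairs of $\cP_\pi$ \emph{links}. Each link joins two different sites. Let $M(x^n)$ be the list of the checks (\ref{eq:checks}) of all links. Let $\Pi_\mu$ project $A_1^n$ onto the span of the $\ket{x^n}$ with $M(x^n)=\mu$.

\emph{Step 1: reduction to a conditional entropy.} We claim that
\begin{align}\label{eq:nodist}
\bra{\psi_{s^n}}\Pi_\mu\ket{\psi_{s'^n}}=0\qquad(s^n\ne s'^n).
\end{align}
This is clear if the Bell vectors differ at some site. Otherwise the left side is proportional to the sum of $(-1)^{(g+g')\cdot R}$ over all $x^n\in\prod_i\bbX_{s_i}$ with $M(x^n)=\mu$. Here $g_\alpha\ne g'_\alpha$ for some closed slot $\alpha$. The flip described in Example \ref{ex:link} preserves the range of summation and reverses the sign, which proves (\ref{eq:nodist}).

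For a distribution $P$ on $\bfS^n$ put
\[
\omega_P:=\sum_{s^n,\mu}P(s^n)\,\Pi_\mu\psi_{s^n}\Pi_\mu\otimes\ket\mu\bra\mu_M,\qquad
\Psi(P):=S(A^n|B^nM)_{\omega_P}=H(s^n|M)-S(B^n|M).
\]
The last equality follows from (\ref{eq:nodist}). We show that
\begin{align}\label{eq:ach}
\CAV(\cX_\epsilon)\le\frac1n\max_p\Psi(p^{\otimes n}).
\end{align}
On each of $t$ blocks of $n$ letters, $A$ measures $\{\Pi_\mu\}$ and sends the outcome. The parties then apply Lemma \ref{lem:compound} to the set $\{\omega_{p^{\otimes n}}\}_p$. By (\ref{eq:nodist}), $B$ can now identify $s^l$, $l=nt$, by a measurement, and he prepares $\psi_{s^l}$. Using a purification whose reference system records $s^l$, we see that the fidelity $\mathsf f(s^l)$ of this protocol has mean at least $1-2^{-ct}$ under every $p^{\otimes l}$.

By Lemma \ref{lem:rob}, a uniformly random permutation of the letters makes the fidelity tend to one uniformly in $s^l$. Draw $l^2$ independent permutations. By Hoeffding's inequality and a union bound over $\bfS^l$, for large $l$ some draw approximates the full average within $l^{-1/4}$ for all $s^l$. Party $A$ selects one of these permutations at random and announces it. This proves (\ref{eq:ach}).

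\emph{Step 2: symmetrization.} The function $\Psi$ is concave in $P$, by concavity of the conditional entropy. It is invariant under each of the following changes of the index at a single site:
\begin{itemize}
\item shifting $v$ or $h$, which amounts to a unitary on $B$;
\item permuting $z$, or shifting $y_\alpha,g_\alpha$ for closed $\alpha$, which affects neither the $B$-marginal nor $M$;
\item translating $\bbX_s$ by a fixed vector, which shifts $M$ and amounts to a unitary on $B$, because $b_{\theta,f}$ is linear.
\end{itemize}
Averaging over these changes, we may assume that $p$ is uniform given $(\theta,\varphi)$.

Then $x^n$ is uniform and independent of the modes and of the vectors $\varphi$. Given $M$, the state of $B_2^nB_3^n$ is maximally mixed and independent of $B_1^n$. The system $B_1^n$ is classical. It holds the output of the observation $\sB_p$, which draws $\theta$ with probability $p_\theta$, reveals it, and applies $\sB_\theta$. With $\mathrm u$ the uniform distribution, we obtain
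\begin{align}\label{eq:psi}
\frac1n\Psi(p^{\otimes n})=\sum_\theta p_\theta\big[\kappa_\theta-D(p_{\varphi|\theta}\|\mathrm u)\big]-\frac1nI(M;s^n)+\frac1nI(M;\sB_p^n).
\end{align}

\emph{Step 3: information about the index.} Let $q_\alpha$ be the probability that slot $\alpha$ of a site is open. By Example \ref{ex:link}, $I(M;s^n)=n\sum_{a\in\Sigma}q_{a^+}q_{a^-}$. Put $\delta_\alpha:=\max\{2\eta-q_\alpha,0\}$. Convexity, superadditivity and data processing for the relative entropy, together with the standard lower bound for the binary relative entropy, give
\[
\sum_\theta p_\theta D(p_{\varphi|\theta}\|\mathrm u)\ge\sum_\alpha\frac{\delta_\alpha^2}{4\eta}.
\]
We have $q_{a^+}q_{a^-}\ge4\eta^2-2\eta(\delta_{a^+}+\delta_{a^-})$ and $\delta^2/(4\eta)-2\eta\delta\ge-4\eta^3$. Hence
\begin{align}\label{eq:Cside}
\sum_\theta p_\theta D(p_{\varphi|\theta}\|\mathrm u)+\frac1nI(M;s^n)\ge4m\eta^2-8m\eta^3.
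\end{align}

\emph{Step 4: information about $B$.} Let $\mathcal L$ be the span of all checks, and let $\mathcal O$ be the span of the forms revealed by $\sB_p^n$. Then $I(M;\sB_p^n)=\bbE\dim(\mathcal L\cap\mathcal O)$.

Call a site of mode $0$ active if it reveals something, and a site of mode $\theta\ge1$ active if it reveals more than $V$. In mode $\theta$ this has probability at most $K_1\epsilon_\theta$. In the graph of links, which has degree at most $2m$, discard the observation of each site of mode $\theta\ge1$ which
\begin{itemize}
\item is adjacent to an active site of a smaller mode, or
\item has $\theta\ge2$ and lies in a connected set of $\ell_\theta+1$ active sites of mode $\theta$.
\end{itemize}
A site lies in at most $(2m)^{2\ell}$ connected sets of that size. By (\ref{eq:scales}), a site of mode $\theta$ is therefore discarded with probability at most $2(2mK_1)^{2\ell}\epsilon_{\theta-1}$. Each discarded site lowers $\dim(\mathcal L\cap\mathcal O)$ by at most $6m$.

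We claim that what remains of $\mathcal L\cap\mathcal O$ is spanned by the checks of those links whose two slots are both revealed in mode $0$. Take a remaining element and subtract its components on these links. Every link $(\alpha,\beta)$ in the support of the remainder contributes at both ends. By the first discarding rule, both ends have mode at least $1$. In these modes a backward slot contributes only through its bit $R$, so the component on the link is $W_\alpha+R_\beta$. Both ends are thus active and, by the first rule again, have the same mode $\theta$. Mode $1$ reveals no backward bits, so $\theta\ge2$. By the second rule, a connected component of the support has at most $\ell_\theta$ sites, and so it is a $\theta$-pattern. By Lemma \ref{lem:patterns} the remainder is zero, which proves the claim. Consequently
\begin{align}\label{eq:Bside}
\frac1nI(M;\sB_p^n)\le3m\eta^2+\sum_\theta p_\theta K\epsilon_{\theta-1}.
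\end{align}
Inserting (\ref{eq:Cside}), (\ref{eq:Bside}) and (\ref{eq:offsets}) into (\ref{eq:psi}) gives $\Psi(p^{\otimes n})\le-n\eta^3$ for every $p$. The assertion now follows from (\ref{eq:ach}).
\end{proof}

\section{Finite Actions from Merging Protocols}\label{sec:conv}
We now prove the second assertion of Proposition \ref{prop:reduction}. We first turn an arbitrary protocol into a classical random variable $M$ which satisfies entropy conditions. We then show that $M$ must approximately contain a matching, and that this matching has few patterns.

\subsection{Entropy conditions}
\begin{lemma}\label{lem:entropy}
If $\CAV(\cX_\epsilon)<\eta^3$, there are a blocklength $l$ and a finite-valued random variable $M$, jointly distributed with a uniform $x^l\in\bbX^l$, with the following properties.
\begin{enumerate}
\item[(a)] For all modes $\theta$,
\[
I(M;\sC^l)-I(M;\sB_\theta^l)\ge l\big(m\eta^2-(8m+4)\eta^3-K\epsilon_{\theta-1}\big).
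\]
\item[(b)] Let $\mathsf O$ be any set of slots of the $l$ sites. Let $Y$ consist, for each slot outside $\mathsf O$, of a specified one of the pairs $(X,R)$ and $(X+W,R)$. Then $\Delta(R_{\mathsf O}|M,Y)\le\eta^3l$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\epsilon$ is fixed and $l\to\infty$. Take mergings with $k_l\le2^{l\eta^3}$ and worst-case fidelity $1-\delta_l\to1$. Refine the instrument of $A$ into single Kraus operators $T_\mu$. Define $M$ as its outcome $\mu$ when $A_1^l$ is in the state $\ket{x^l}$ and $\cK_{A,0}$ and $A_2^l$ are maximally mixed.

\emph{Decoupling.} Let $P$ be any distribution on $\bfS^l$, and apply the protocol to $\sum_{s^l}\sqrt{P(s^l)}\ket{\psi_{s^l}}\ket{s^l}_E$. Dilate the protocol to an isometry. It maps $\ket{\phi_0}\ket{\psi_{s^l}}$ to a vector within distance $\sqrt{\delta_l}$ of $\ket{\phi_1}\ket{\psi'_{s^l}}\ket{e_{s^l}}$, where $e_{s^l}$ has norm at most one and its space contains the register $M$. The total output is thus within $\sqrt{\delta_l}$ of
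\[
\sum_{s^l}\sqrt{P(s^l)}\ket{\phi_1}\ket{\psi'_{s^l}}\ket{e_{s^l}}\ket{s^l}_E.
\]
The $\psi'_{s^l}$ are orthonormal. Hence the marginal of this vector on $M$, $\cK_{A,1}$ and $E$ is fixed by the channel $\mathcal E$ which completely depolarizes $\cK_{A,1}$ and dephases $E$. The true marginal $\omega$ therefore satisfies
\begin{align}\label{eq:decouple}
\|\omega-\mathcal E(\omega)\|_1\le4\sqrt{\delta_l}.
\end{align}

\emph{Proof of (b).} Choose $\varphi$ at each site so that $\mathsf O$ is the set of closed slots and the open slots specify the pairs in $Y$. Let $y$ and $g$ be uniform, and fix the other entries of the indices. In $E$, measure the bits $g_\alpha$, $\alpha\in\mathsf O$, in the Hadamard basis, and all other bits in the standard basis.

The Bell vectors do not depend on these $g_\alpha$. By (\ref{eq:states}), the Hadamard outcomes are therefore the values $R_\alpha$. Given all outcomes, $A_1^l$ is the uniform mixture of the compatible $\ket{x^l}$, and $A_2^l$ is maximally mixed. So, apart from the independent bits $y_\alpha$ with $\alpha\in\mathsf O$, the outcomes and $M$ have the joint law of $(Y,R_{\mathsf O},M)$.

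In $\mathcal E(\omega)$, the Hadamard outcomes are uniform and independent of the other outcomes and of $M$. Now (\ref{eq:decouple}) and continuity of the conditional entropy give $\Delta(R_{\mathsf O}|M,Y)=o(l)$, uniformly in $\mathsf O$ and in the choice of pairs.

\emph{Proof of (a).} Let $P$ be uniform on $\bfS_\theta^l$. Let $\hat B$ be the outcome of measuring $B^l$ in the standard basis before $B$ acts. From (\ref{eq:states}) and the form of the $A$-marginals,
\begin{align}
H(s^l|M)&=l\log|\bfS_\theta|-I(M;\sC^l),\label{eq:Hs}\\
H(\hat B|M)&\le l\big(H(\sB_\theta)+6m+\log d\big)-I(M;\sB_\theta^l).\label{eq:Hb}
\end{align}
We compare these entropies in a way which needs no bound on $\sr(\phi_0)$. Put $\imath_B=-\log P(\hat B|M)$ and $\imath_s=-\log P(s^l|M)$.

Given $M=\mu$, the state after the instrument is pure on $(\cK_{A,1}E)(\cK_{B,0}B^l)$. For real $\gamma$, the event $\imath_B\le\gamma$ corresponds to a projection on the second factor of rank at most $2^\gamma\sr(\phi_0)$. The two marginals have the same spectrum. So some projection on the first factor obeys the same rank bound and has at least the same weight.

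In $\mathcal E(\omega)$, conditioned on $\mu$, the eigenvalues are $P(s^l|\mu)/\sr(\phi_1)$. Split them at the threshold $\imath_s=\gamma+l\eta^3+\sqrt l$. Then the weight of that projection is at most
\[
\Pr[\imath_s\le\gamma+l\eta^3+\sqrt l\mid\mu]+2^{-\sqrt l}.
\]
Averaging over $\mu$ and using (\ref{eq:decouple}), we get
\[
\Pr[\imath_B\le\gamma]\le\Pr[\imath_s-l\eta^3-\sqrt l\le\gamma]+o(1),
\]
uniformly in $\gamma$. Both $\imath_B$ and $\imath_s$ are nonnegative, and exceed the logarithm of their alphabet size by more than $u$ with probability at most $2^{-u}$. Integrating over $|\gamma|\le cl$, for a large constant $c$, therefore yields
\[
H(s^l|M)\le H(\hat B|M)+l\eta^3+o(l).
\]
Together with (\ref{eq:Hs}), (\ref{eq:Hb}) and (\ref{eq:offsets}), this proves (a) for large $l$.
\end{proof}

\subsection{A bilinear entropy function}
Fix $l$ and $M$ as in Lemma \ref{lem:entropy}. Let $N:=ml$ be the number of forward slots. Put $G:=(M,V)$, where $V$ now refers to all sites. For independent samples $\cI$ of the forward slots and $\cJ$ of the backward slots, with densities $\tau$ and $r$ respectively, define
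\begin{align}\label{eq:Phi}
\Phi(r,\tau):=\frac1N\Delta(W_\cI,R_\cJ|G).
\end{align}
The observation $\sC^l$ reveals $8\eta N$ bits on average. So Lemma \ref{lem:entropy}(a) implies
\begin{align}\label{eq:testbound}
I(M;\sB_\theta^l)=O(\epsilon_{\theta-1})\,l\qquad(\theta\ge1).
\end{align}

\begin{lemma}\label{lem:bilinear}
For $0\le r,\tau\le\lambda$ we have $|\Phi(r,\tau)-r\tau|=O(\lambda^3)$.
\end{lemma}

\begin{proof}
Recall that $\eta=\lambda^3$. For the upper bound, (\ref{eq:testbound}) with $\theta=1$ gives $\Delta(W_\cI|G)=O(\eta)N$. By Lemma \ref{lem:entropy}(b), the string of all backward bits $R$ has deficiency at most $\eta^3l$ given $G$. Its deficiency given $(G,W_\cI)$ is thus at most $\tau N+\eta^3l$. The chain rule and (\ref{eq:sample}) give $\Phi(r,\tau)\le r\tau+O(\eta)$.

For the lower bound we interpolate between $\sC$ and $\sB_0$. Independently for each of the $2N$ slots, let $U_t$ reveal $(X,R)$, $(X+W,R)$ and $(X,W,R)$ with probabilities $(1-t)\eta$, $(1-t)\eta$ and $t\eta$, respectively. Let $U_t^\alpha$ be $U_t$ with slot $\alpha$ left out. Submodularity of the entropy gives, under any conditioning,
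\[
\Delta(X,R)+\Delta(X+W,R)-\Delta(X,W,R)\le\Delta(R).
\]
Differentiating with respect to the probabilities of each slot, we find
\begin{align}\label{eq:hybrid}
-\frac{d}{dt}I(M;U_t)\le\eta\sum_\alpha\Delta(R_\alpha|M,U_t^\alpha).
\end{align}

Let $\mathsf O$ be the set of slots in which $U_t$ reveals nothing. Put
\[
J(t):=\sum_\alpha\Pr[\alpha\in\mathsf O]\,\Delta(R_\alpha|M,U_t^\alpha).
\]
This is the expected sum of the deficiencies of the single bits $R_\alpha$, $\alpha\in\mathsf O$, given $(M,U_t)$. Since $\Pr[\alpha\in\mathsf O]\ge1-2\eta$, Lemma \ref{lem:entropy}(a) for $\theta=0$ and (\ref{eq:hybrid}) give
\[
\int_0^1J(t)\,dt\ge N\eta-O(\eta^2)N.
\]

Write $U_t=(U^\circ,W_{T^+},W_{T^-})$, where $T^+$ and $T^-$ are the fully revealed forward and backward slots, and $U^\circ$ contains everything else. Lemma \ref{lem:entropy}(b) gives $\Delta(R_{\mathsf O}|M,U^\circ)\le\eta^3l$. Each of $T^+,T^-$ has expected size $N\eta t$, so
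\[
J(t)\le\Delta(R_{\mathsf O}|M,U_t)\le2N\eta t+\eta^3l.
\]
The integral of this upper bound matches the lower bound up to $O(\eta^2)N$. We can therefore fix $t\in[\frac12,1]$ with $J(t)\ge2N\eta t-O(\eta^2)N$.

Let $\cJ'$ be a sample of density $r$ of all slots, with backward part $\cJ$. By (\ref{eq:sample}),
\begin{align*}
\Delta(R_{\mathsf O\cap\cJ'}|M,U_t)&\ge rJ(t),\\
\Delta(R_{\mathsf O\cap\cJ'}|M,U^\circ,W_{T^-})&\le rN\eta t+\eta^3l.
\end{align*}
Subtracting these inequalities, we get
\begin{align*}
rN\eta t-O(\eta^2)N&\le I(R_{\mathsf O\cap\cJ'};W_{T^+}|M,U^\circ,W_{T^-})\\
&\le\Delta(W_{T^+}|M,U^\circ,W_{T^-},R_{\mathsf O\cap\cJ'})\\
&\le\eta t\sum_{\alpha\text{ forward}}\Delta(W_\alpha|G,R_\cJ,U_t^\alpha).
\end{align*}
In the last step we used the chain rule and enlarged the conditioning. Note that $V$ contains the bits $X,R$ of all forward slots, and that the event $\alpha\in T^+$ is independent of $x^l$, $M$ and the other selections.

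It follows that $\sum_{\alpha\text{ forward}}\Delta(W_\alpha|G,R_\cJ,U_t)\ge N(r-O(\eta))$. For a fresh sample $\cI$, (\ref{eq:sample}) then gives $\Delta(W_\cI|G,R_\cJ,U_t)\ge\tau N(r-O(\eta))$. Finally, $U_t$ reveals at most $8\eta N$ bits on average. Removing it from the conditioning yields $\Phi(r,\tau)\ge r\tau-O(\eta)$.
\end{proof}

\subsection{Recovering a matching}
The next lemma concerns arbitrary random bits. For a random variable $U$, let $H_U$ and $I_U$ denote entropy and mutual information under the conditional law given the realized value of $U$.

\begin{lemma}[{cf. \cite[Sections 5 and 6]{xiao26}}]\label{lem:matching}
For all $c,\gamma>0$ there is $\lambda_0>0$ with the following property. Let $W,R\in\bbF_2^N$ and $G$ be finite-valued random variables, and define $\Phi$ by (\ref{eq:Phi}). Suppose that $0<\lambda\le\lambda_0$ and that $|\Phi(r,\tau)-r\tau|\le c\lambda^3$ on $[0,\lambda]^2$. Then there are densities $r,\tau\le\lambda$ and a matching $\cP$ between the bits of $W$ and those of $R$, depending on $U=(G,\cI,\cJ,W_\cI,R_\cJ)$, such that
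\[
\bbE|\cP|\ge(1-\gamma)N\qquad\text{and}\qquad H_U(W_\alpha+R_\beta)\le\gamma\quad\text{for all }(\alpha,\beta)\in\cP.
\]
\end{lemma}

\begin{proof}
In this proof, constants in $O(\cdot)$ depend only on $c$. The symbol $o(\cdot)$ refers to $\lambda\to0$ with $c$ and the parameter $\zeta$ below fixed, uniformly in $N$ and in the law of $(W,R,G)$.

\emph{Derivatives.} By (\ref{eq:deriv}), $\Phi$ is convex in each variable. The hypothesis then implies $\partial_r\Phi,\partial_\tau\Phi=O(\lambda)$ on $[0,\lambda/2]^2$. By (\ref{eq:deriv}) again, on this square
\begin{align}\label{eq:bias}
\bbE\sum_\alpha\big(1-H_U(W_\alpha)\big)+\bbE\sum_\beta\big(1-H_U(R_\beta)\big)=O(\lambda)N.
\end{align}
Fix a smooth probability density supported in $(0,\frac12)$, and draw $r/\lambda$ and $\tau/\lambda$ independently from it. Expectations now include this choice. Two integrations by parts show that each second derivative of $\Phi-r\tau$ has expectation $O(\lambda)$.

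We have $N(1-r)(1-\tau)\,\partial_r\partial_\tau\Phi=\bbE\sum_{\alpha,\beta}I_U(W_\alpha;R_\beta)$ at fixed densities, since revealed bits contribute nothing to the sum. The pure second derivatives have the analogous form. Hence
\begin{align}
\bbE\sum_{\alpha\ne\alpha'}I_U(W_\alpha;W_{\alpha'})+\bbE\sum_{\beta\ne\beta'}I_U(R_\beta;R_{\beta'})&=O(\lambda)N,\label{eq:pure}\\
\bbE\sum_{\alpha,\beta}I_U(W_\alpha;R_\beta)&\ge(1-O(\lambda))N.\label{eq:mixed}
\end{align}

\emph{Frozen bits.} Fix $\zeta\in(0,\frac12]$, and call a bit frozen if its entropy $H_U$ is at most $\zeta$. We claim that pairs containing a frozen bit contribute $O(\zeta)N$ to (\ref{eq:mixed}).

Fix $\tau$ and $\alpha$. Reveal each $R_\beta$ at an independent uniform time in $[0,1]$, so that the data at time $r$ have the law of $U$ at density $r$. Let $H(r)$ be the entropy $H_U(W_\alpha)$ at time $r$. An unrevealed bit $R_\beta$ is revealed at rate $1/(1-r)$, and this lowers $H(r)$ by $I_U(W_\alpha;R_\beta)$ on average. So $H(r)$ is a supermartingale with drift $-(1-r)^{-1}\sum_\beta I_U(W_\alpha;R_\beta)$.

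Let $p_\alpha$ be the probability that $W_\alpha$ becomes frozen by time $\lambda/2$. Apply optional stopping at the first such time. It gives $(1-\zeta)p_\alpha\le\bbE(1-H(\lambda/2))$ and
\[
\bbE\int_0^{\lambda/2}\mathbf 1[W_\alpha\text{ frozen}]\sum_\beta I_U(W_\alpha;R_\beta)\,dr\le\zeta p_\alpha.
\]
By (\ref{eq:bias}), $\sum_\alpha p_\alpha=O(\lambda)N$. The probability density of $r$ is $O(1/\lambda)$, so the claim follows for frozen $W_\alpha$. Exchanging the two strings proves it for frozen $R_\beta$.

\emph{Correlations.} Let $\Xi$ be the matrix of conditional correlation coefficients of the bits which are not frozen. It is positive semidefinite with unit diagonal. The variances of these bits are bounded below in terms of $\zeta$. By Pinsker's inequality and (\ref{eq:pure}), the off-diagonal entries of the $WW$ and $RR$ blocks have expected sum of squares $o(N)$.

Let $\mathcal A$ and $\mathcal B$ be sets of non-frozen bits of $W$ and $R$, which may depend on $U$. Positivity gives $\|\Xi_{\mathcal{AB}}\|_2^2\le\|\Xi_{\mathcal{AA}}\|_2\|\Xi_{\mathcal{BB}}\|_2$ for the Hilbert--Schmidt norm. By the Cauchy--Schwarz inequality,
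\begin{align}\label{eq:psd}
\bbE\|\Xi_{\mathcal{AB}}\|_2^2\le\sqrt{\big(\bbE|\mathcal A|+o(N)\big)\big(\bbE|\mathcal B|+o(N)\big)}.
\end{align}

Consider two nonconstant bits with standardized versions $\xi,\xi'$ and correlation coefficient $\vartheta$. Their mutual information is the mean of $\mathsf k(\vartheta\xi\xi')$ under the product of the marginals, where $\mathsf k(u)=((1+u)\ln(1+u)-u)/\ln2$. The function $\mathsf k(u)/u^2$ is continuous on $[-1,\infty)$ and at most $1/\ln2$. So the mutual information is at most $\vartheta^2/\ln2$. As the marginals tend to the uniform distribution, it equals $(\mathsf w(\vartheta)+o(1))\vartheta^2$, uniformly in $\vartheta$, where
\[
\mathsf w(\vartheta):=\frac1{\ln2}\sum_{j\ge1}\frac{\vartheta^{2j-2}}{2j(2j-1)}.
\]
This function is strictly increasing in $|\vartheta|$, and $\mathsf w(\pm1)=1$.

Call a non-frozen bit regular if its entropy is at least $1-\sqrt\lambda$ and its correlation with every other non-frozen bit of the same string has modulus less than $\frac12$. By (\ref{eq:bias}) and the bound on the off-diagonal entries, the expected number of non-frozen bits which are not regular is $o(N)$. By (\ref{eq:psd}), the non-frozen pairs containing such a bit contribute $o(N)$ to (\ref{eq:mixed}). Summing over the pairs $(\alpha,\beta)$ of regular bits, we conclude that
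\[
\bbE\sum\mathsf w(\Xi_{\alpha\beta})\,\Xi_{\alpha\beta}^2\ge(1-O(\zeta)-o(1))N,\qquad
\bbE\sum\Xi_{\alpha\beta}^2\le(1+o(1))N.
\]

\emph{The matching.} Fix $\delta\in(0,\frac18]$. Let $\cP$ consist of the regular pairs with $|\Xi_{\alpha\beta}|\ge1-\delta$. By the last display, the other regular pairs contribute at most $(O(\zeta)+o(1))N/(1-\mathsf w(1-\delta))$ to $\bbE\sum\Xi_{\alpha\beta}^2$. Each pair in $\cP$ contributes at most one. Hence
\[
\bbE|\cP|\ge\Big(1-\frac{O(\zeta)+o(1)}{1-\mathsf w(1-\delta)}\Big)N.
\]
Two partners of the same bit would have correlation of modulus at least $1-4\delta\ge\frac12$. This contradicts regularity, so $\cP$ is a matching.

Choose $\delta$, then $\zeta$, and then $\lambda_0$ sufficiently small. Then $\bbE|\cP|\ge(1-\gamma)N$, and $H_U(W_\alpha+R_\beta)\le\gamma$ on $\cP$, since matched bits are nearly uniform and nearly perfectly correlated. Finally, fix densities $r,\tau$ for which $\bbE|\cP|$ is at least its average.
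\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}, assertion 2]
Fix $\gamma\le1/(2m\ell)$, and suppose that $\CAV(\cX_\epsilon)<\eta^3$. If $\epsilon$ is small enough in terms of $\gamma$ and the test, Lemmas \ref{lem:entropy}, \ref{lem:bilinear} and \ref{lem:matching} provide $U$ and a matching $\cP$ on $l$ sites. On average, $\cP$ leaves at most $\gamma ml$ forward slots unmatched.

Fix $\theta\ge2$. Let $Y_\theta$ be the string of values of the forms from $\Lambda_\theta$ which $\sB_\theta^l$ reveals. Given the selection, $(V,Y_\theta)$ is uniform. Therefore $\Delta(Y_\theta|G)\le I(M;\sB_\theta^l)$. Beyond $G$, the variable $U$ reveals at most $2\lambda N$ bits on average, and $\lambda\le\epsilon_{\theta-1}$. By (\ref{eq:testbound}) and (\ref{eq:scales}),
\begin{align}\label{eq:few}
\Delta(Y_\theta|U)=O(\epsilon_\theta^{\ell_\theta+1})\,l.
\end{align}

For each value of $U$, choose a maximal family of $\theta$-patterns of $\cP$ with disjoint sets of sites, and let $n_\theta$ be its size. The selection made by $\sB_\theta^l$ is independent of $U$. It reveals all forms of a given pattern with probability at least $\epsilon_\theta^{\ell_\theta}$. The sum of these forms is a sum of at most $m\ell$ bits $W_\alpha+R_\beta$ with $(\alpha,\beta)\in\cP$, so its entropy $H_U$ is at most $m\ell\gamma\le\frac12$. The sums belonging to disjoint patterns are linearly independent functions of $Y_\theta$. Hence
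\[
\Delta(Y_\theta|U)\ge\tfrac12\,\epsilon_\theta^{\ell_\theta}\,\bbE n_\theta,
\]
and (\ref{eq:few}) gives $\bbE n_\theta=O(\epsilon)l$.

By maximality, the sites of the chosen families meet all patterns of $\cP$. There are at most $\ell\sum_\theta n_\theta$ such sites. For a suitable value of $U$, Lemma \ref{lem:patterns} thus yields an action on $[l]$ whose fraction of rejected points is $O(\gamma+\epsilon)$. If $\gamma$ and then $\epsilon$ are small enough, this fraction is less than $\gamma_0$, a contradiction. So $\CAV(\cX_\epsilon)\ge\eta^3$ for all sufficiently small $\epsilon$.
\end{proof}

\end{document}
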